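# Shot noise, rare inhibition and optimal Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shot noise with nonnegative jumps has no Gaussian diffusion limit, whereas one with rare negative jumps may have one. We ask how much accuracy a given amount of inhibition can buy, and which jump distribution delivers it. We fix the mean input $\mu\ge0$ and the infinitesimal variance, and allow negative jumps at rate at most $r$. We then minimise the integrated absolute error, at a given time, between the shot noise and the Gaussian Ornstein–Uhlenbeck process with the same first two moments. In units where the leak and the infinitesimal variance equal one, the optimal error vanishes if and only if $\mu+r\to\infty$, and we find its leading term in every such regime. Without inhibition it is $C_3/\mu$. Inhibition starts to reduce it at the vanishing rate $r\asymp1/\mu$, where the leading constant solves a convex variational problem. As $r(1+\mu)\to\infty$, an explicit formula takes the error from $C_4\mu^{-4/3}r^{-1/3}$ to $C_4/(2r)$. In the stationary regime, once $r(1+\mu)$ exceeds an absolute constant, the exact minimiser is unique. It is Stein's model, with one excitatory and one inhibitory amplitude.

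## 1 Introduction

Shot noise has described fluctuating currents since the early theory of electronic circuits [11]. It entered neuroscience through Stein's model [15], in which the membrane voltage decays exponentially between inputs of two fixed sizes, one excitatory and one inhibitory. Such models are routinely replaced by a Gaussian Ornstein–Uhlenbeck (OU) process [9], and the skewness of the voltage is the first correction to this replacement [12].

Let inputs arrive at the times $\tau_k$ of a Poisson process $N$ of rate $\lambda$. Their amplitudes $J^{[k]}$ are independent copies of a real random variable $J$, independent of $N$. With decay rate $\alpha>0$, the shot noise is
$$
X(t)=x_0e^{-\alpha t}+\sum_{k=1}^{N(t)}J^{[k]}e^{-\alpha(t-\tau_k)}. \tag{1}
$$
Its Gaussian approximation is the OU process with $\mu=\lambda\mathbb E[J]$ and $\sigma^2=\lambda\mathbb E[J^2]$.

Tamborrino and Lansky [16] proved that nonnegative jumps cannot produce a Gaussian limit. They also constructed a sequence with a Gaussian limit in which negative jumps have probability tending to zero. Finally, they compared several nonnegative jump distributions by simulating the integrated absolute error (IAE), and observed that a smaller fourth infinitesimal moment need not give a smaller IAE. These findings suggest treating inhibition as a limited resource. *If negative jumps may occur at rate at most $r$, how small can the IAE be, and which jump distribution is best?*

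Most quantitative results concern a prescribed jump distribution. Berry–Esseen bounds for shot noise and compound Poisson laws are given in [7, 8, 13], and fourth moment bounds for infinitely divisible laws in [1]. Expansions in total variation for sums of independent variables are obtained in [2, 14]. Upper and lower total variation bounds for the small jumps of a Lévy process, involving their third and fourth moments, are proved in [3]. The closest optimisation result that we know is due to Kohatsu-Higa, Ortiz-Latorre and Tankov [6]. For a given total intensity, they minimise a moment bound on the weak error of a compound Poisson scheme, and they are led to point masses. Here we minimise the total variation distance itself, and we limit the intensity of the negative jumps only.

We first find the leading term of the optimal error when inhibition is not too rare. It is attained by the Stein model whose third cumulant vanishes. We then show that, in the stationary regime and with enough inhibition, a Stein model is the unique exact minimiser. Finally, we determine the critical inhibition rate, of order $\alpha^{3/2}\sigma/\mu$, and describe the transition across it. The competing distributions need no moments beyond the second. An Edgeworth expansion therefore does not suffice, since rare large jumps might cancel part of its leading term. Negative jumps do cancel part of the skewness term, and this causes the transition.

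For a strongly driven neuron the critical rate is far below one inhibitory input per membrane time constant. Very sparse inhibition of the right size can thus change the order of magnitude of the error.

## 2 Poissonian shot noise with limited inhibition

Let $\nu$ be $\lambda$ times the law of $J$, restricted to $\mathbb R\setminus\{0\}$. Then (1) solves $dX=-\alpha X\,dt+dL$, where $L$ is the sum of the jumps and has Lévy measure $\nu$. We also admit infinite measures with $\int|y|\,\nu(dy)<\infty$. This includes the OU-Gamma, OU-inverse Gaussian and OU-Beta processes of [16].

From now on $\alpha=\sigma=1$. The general case follows by replacing $(t,\mu,r)$ with $(\alpha t,\ \mu/(\sigma\sqrt\alpha),\ r/\alpha)$ and measuring amplitudes in units of $\sigma/\sqrt\alpha$. For $\mu,r\ge0$, not both zero, let
$$
\mathcal N(\mu,r)=\Big\{\nu:\ \int y\,\nu(dy)=\mu,\quad \int y^2\nu(dy)=1,\quad \nu((-\infty,0))\le r\Big\}.
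$$

Fix $t\in(0,\infty]$, where $t=\infty$ denotes the stationary regime, and put
$$
g(s)=\sqrt{\frac{2}{1-e^{-2t}}}\;e^{-s},\qquad \gamma_k=\int_0^tg(s)^k\,ds,
$$
so that $\gamma_2=1$. Let $P_\nu$ be the law of $X(t)$, standardised to mean zero and variance one. Its characteristic function is $\widehat P_\nu(\xi)=\exp(-\xi^2/2+K_\nu(\xi))$, where
$$
K_\nu(\xi)=\int\!\!\int_0^t\Big(e^{i\xi g(s)y}-1-i\xi g(s)y+\tfrac12\xi^2g(s)^2y^2\Big)\,ds\,\nu(dy). \tag{2}
$$

Write $\phi$ for the standard normal density and $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities. The IAE and its optimal value are
$$
\mathcal I(\nu)=\|P_\nu-\phi\|,\qquad \mathcal E(\mu,r)=\inf_{\nu\in\mathcal N(\mu,r)}\mathcal I(\nu).
$$
Unlike [16], we integrate over the whole line, since $X(t)$ may be negative. Any atom of $X(t)$ is included in the error.

The first two Edgeworth terms and their norms are
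$$
f_3=-\frac{\gamma_3}{6}\phi''',\qquad f_4=\frac{\gamma_4}{24}\phi'''',\qquad C_3=\|f_3\|,\qquad C_4=\|f_4\|.
$$
In the stationary regime, $C_3\approx0.2373$ and $C_4\approx0.1167$. To first order, a unit rate of jumps of size $y$ changes the density by
$$
h_y=\int_0^t\Big(\phi(\cdot-g(s)y)-\phi+g(s)y\,\phi'-\tfrac12g(s)^2y^2\phi''\Big)\,ds. \tag{3}
$$
We write $h_\nu=\int h_y\,\nu(dy)$.

## 3 Stein's model as the most Gaussian shot noise

Let $r>0$. The Stein models in $\mathcal N(\mu,r)$ that use the whole inhibition rate form a one-parameter family. For $0<x<r^{-1/2}$,
$$
\nu^x=\lambda_x\delta_{u_x}+r\delta_{-x},\qquad u_x=\frac{1-rx^2}{\mu+rx},\qquad \lambda_x=\frac{(\mu+rx)^2}{1-rx^2}.
$$
The third moment of $\nu^x$ is
$$
M(x)=\frac{(1-rx^2)^2}{\mu+rx}-rx^3. \tag{4}
$$
It is strictly decreasing. Its zero $w$ and the corresponding excitatory amplitude $u=u_w$ are determined by
$$
rw^2(2+\mu w)=1,\qquad u=\frac{w}{1+\mu w}. \tag{5}
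$$
The measure $\nu^w$ has excitatory rate $r(1+\mu w)^3$ and fourth moment $uw$. Moreover, $w\to0$ if and only if $r(1+\mu)\to\infty$.

**Theorem 1.** *Fix $t\in(0,\infty]$. As $r(1+\mu)\to\infty$ with $\mu\ge0$,*
$$
\mathcal E(\mu,r)\sim\mathcal I(\nu^w)\sim C_4\,uw .
$$

*Proof.* See Section 6.2.

The optimal error is thus asymptotically proportional to the product of the two amplitudes, and the same measure $\nu^w$ works for every $t$. Solving (5) for $\mu w\to\infty$ and for $\mu w\to0$ gives two power laws.

**Corollary 1.** *Fix $t\in(0,\infty]$. Then*
$$
\mathcal E(\mu,r)\sim\begin{cases}C_4\,\mu^{-4/3}r^{-1/3}&\text{if } r\mu\to\infty\text{ and } r/\mu^2\to0,\\[2pt] C_4/(2r)&\text{if } r/(1+\mu^2)\to\infty.\end{cases}
$$

In the stationary regime, the optimality of Stein's model is exact.

**Theorem 2.** *Let $t=\infty$. There is an absolute constant $B$ such that, if $\mu\ge0$ and $r(1+\mu)\ge B$, then $\mathcal I$ has a unique minimiser on $\mathcal N(\mu,r)$. It is a Stein model $\nu^x$, and $x/w\to1$ as $r(1+\mu)\to\infty$.*

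*Proof.* See Section 6.3.

## 4 Gaussian approximation with rare or absent inhibition

It remains to consider strong drive with $r\mu$ bounded. Inhibitory jumps that are small relative to the standard deviation are then too rare to matter, so the whole function $h_y$ enters. For $\rho\ge0$ define
$$
V(\rho)=\inf_\Lambda\|f_3+h_\Lambda\|, \tag{6}
$$
where $\Lambda$ ranges over finite nonnegative measures with finite second moment and $\Lambda((-\infty,0))\le\rho$. Put
$$
I_3=\|\phi'''\|=\sqrt{2/\pi}\,(1+4e^{-3/2}),\qquad A=\gamma_1\sqrt{2/\pi}\,(1-2e^{-3/2}),\qquad C_0=\frac34\Big(\frac{\gamma_3A^4}{I_3}\Big)^{1/3}.
$$
In the stationary regime, $C_0\approx0.342$.

**Theorem 3.** *Fix $t\in(0,\infty]$. If $\mu\to\infty$ and $r\mu\to\rho\in[0,\infty)$, then*
$$
\mu\,\mathcal E(\mu,r)\to V(\rho).
$$
*The function $V$ is positive, continuous, convex and strictly decreasing. It satisfies $V(0)=C_3$ and*
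$$
C_3-V(\rho)\sim C_0\,\rho^{2/3}\quad(\rho\to0),\qquad V(\rho)\sim C_4\,\rho^{-1/3}\quad(\rho\to\infty).
$$
*For $\rho=0$, constant excitatory jumps are asymptotically optimal.*

*Proof.* See Section 6.4.

The slope of $V$ at zero is infinite. The proof shows that the initial gain comes from inhibitory jumps of size of order $\rho^{-1/3}$. Because the mean is fixed, these jumps move the bulk of the distribution to the right, which partly offsets its skewness.

Theorems 1 and 3 cover all cases in which the approximation becomes accurate.

**Corollary 2.** *Fix $t\in(0,\infty]$. Along any sequence with $\mu,r\ge0$, not both zero, $\mathcal E(\mu,r)\to0$ if and only if $\mu+r\to\infty$. Every such sequence has a subsequence to which Theorem 1 or Theorem 3 applies.*

*Proof.* See Section 6.5.

### 4.1 Examples

#### 4.1.1 Nonnegative jump distributions

Let $m_k=\int y^k\nu(dy)$. For the families in Table 1, Lemma 2 below gives $\mathcal I(\nu)=C_3m_3+O(\mu^{-2})$ in the stationary regime.

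| Model | $m_3$ | $m_4$ | $\lim\mathcal I(\nu)/\mathcal E(\mu,0)$ |
|---|---|---|---|
| Constant jumps | $1/\mu$ | $1/\mu^2$ | $1$ |
| Exponential jumps | $3/(2\mu)$ | $3/\mu^2$ | $3/2$ |
| OU-Gamma | $2/\mu$ | $6/\mu^2$ | $2$ |
| OU-inverse Gaussian | $3/\mu$ | $15/\mu^2$ | $3$ |

**Table 1.** Stationary error of purely excitatory models relative to the optimum, as $\mu\to\infty$.

For $\mu=10$, the leading term of the stationary optimum without inhibition is $0.024$. With $r=1$, equation (5) gives $w\approx0.41$, $u\approx0.080$ and an excitatory rate of about $130$. Fewer than one input in a hundred is then inhibitory, and the leading term drops to $0.0038$.

#### 4.1.2 Negative jumps with vanishing probability

Fix $\mu$, and let a jump be negative with probability $f_n\to0$ at input rate $\lambda_n$. By Corollary 2, the condition $\lambda_nf_n\to\infty$ used in [16] is necessary for the IAE to vanish. Under this condition the best IAE is asymptotic to $C_4/(2\lambda_nf_n)$. It is reached by $\nu^w$, with the surplus inputs given amplitude zero.

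The construction in [16, Section 4.3] converges more slowly. There $r=\lambda_n^{c_1}$, the excitatory mean is at most $\lambda_n^{c_2}$, and the negative jumps have size of order $\lambda_n^{c_2-c_1}$, with $0<c_2<c_1/2$. Small positive jumps carry asymptotically all the variance. By the Cauchy–Schwarz inequality, they contribute at least $(1-o(1))\lambda_n^{-c_2}$ to the third moment. The negative jumps contribute only $O(\lambda_n^{3c_2-2c_1})=o(\lambda_n^{-c_2})$. By Lemma 1 below, the IAE against the moment-matched Gaussian is at least of order $\lambda_n^{-c_2}$, which is much larger than $r^{-1/2}$.

#### 4.1.3 A smaller fourth moment can be much worse

Let $\mu=0$. The Stein model with $u_x/x=\sqrt3-1$ has fourth moment $(2\sqrt3-3)/r$, which is smaller than the value $1/(2r)$ of $\nu^w$. However, its third moment is of order $r^{-1/2}$, and by Lemma 2 so is its IAE. Thus lowering the fourth infinitesimal moment can worsen even the order of the error.

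## 5 Discussion

For nonnegative jumps, Hölder's inequality gives $m_4\ge m_2^3/m_1^2$. This rules out the diffusion conditions, as conjectured in [16]. Our results measure the obstruction in terms of the IAE and show how inhibition removes it. Below the critical rate, skewness dominates and no jump distribution improves on constant jumps at leading order. Above it, skewness can be cancelled, and the remaining error is the kurtosis created by the cancellation.

Fixed amplitudes are usually a simplifying assumption. In the range of Theorem 2 they are also the most favourable case for the Gaussian approximation: no choice of random amplitudes within the same constraints does as well as the best Stein model.

Some questions remain open. The constant $B$ is not explicit. Exact optimality is proved only in the stationary regime, because the argument needs a smooth density, while a shot noise observed at a finite time has an atom. We have not solved (6) in closed form for intermediate $\rho$. Finally, all results concern the law at one time. Firing times also depend on the overshoot of the threshold, and their optimal jump distribution may be different.

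## 6 Proofs

Throughout, $t$ is fixed, and $c,C$ are positive constants that may change from line to line. Limits are taken along sequences, whose index is omitted. We write $\widehat f(\xi)=\int e^{i\xi z}f(dz)$ and $\langle S,f\rangle=\int S\,df$. Remainders of functions of $z$ are measured in $L^1$.

### 6.1 Linearisation of the error

For a measure with $\int y^2\nu(dy)=1$, let $\omega(y)=\min(y^4,y^2)$ and
$$
a=\int_{|y|\le1}y^3\,\nu(dy),\qquad b=\int\omega\,d\nu,\qquad \ell=|a|+b.
$$
Taylor's formula and the bound $\|\phi(\cdot-x)-\phi\|\le\min(2,|x|)$ give
$$
h_y=y^3f_3+y^4f_4+O(|y|^5),\qquad h_y=-\tfrac12y^2\phi''+\gamma_1y\phi'+O(\log(2+|y|)). \tag{7}
$$
From (2), treating $|y|\le1$ and $|y|>1$ separately,
$$
\widehat h_\nu=e^{-\xi^2/2}K_\nu,\qquad \operatorname{Re}K_\nu\ge0,\qquad |K_\nu(\xi)|+|K_\nu'(\xi)|\le C\ell\,(1+|\xi|)^4. \tag{8}
$$
We also use the standard consequence of the Cauchy–Schwarz inequality and Plancherel's theorem,
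$$
\|f\|\le\|\widehat f\,\|_2+\|\widehat f\,'\|_2. \tag{9}
$$

**Lemma 1.** *If $\mathcal I(\nu)\to0$, then $\ell=O(\mathcal I(\nu))$ and $\|h_\nu\|\le(1+o(1))\,\mathcal I(\nu)$.*

*Proof.* Put $\varepsilon=\mathcal I(\nu)$ and $K=K_\nu$. We have $|e^{K(\xi)}-1|\le\varepsilon e^{\xi^2/2}$. Since $K$ is continuous and $K(0)=0$, it follows that, uniformly on compact sets,
$$
K=e^K-1+O(\varepsilon^2)=O(\varepsilon). \tag{10}
$$
The inequality $\cos x-1+x^2/2\ge c\,\omega(x)$ gives $\operatorname{Re}K(1)\ge cb$. Also $\operatorname{Im}K(1)=-\gamma_3a/6+O(b)$. Hence $\ell=O(\varepsilon)$.

By (7), the functions $(h_y-y^3\mathbf 1_{|y|\le1}f_3)/\omega(y)$, $y\ne0$, form a relatively compact subset of $L^1$. Its closed convex hull is compact, so the sequence $h_\nu/\varepsilon$ is relatively compact too. Let $f$ be a limit point. By (8) and (10), the Fourier transforms of $(P_\nu-\phi)/\varepsilon$ converge to $\widehat f$ along the same subsequence. These measures have norm one, so $\|f\|\le1$. ∎

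**Lemma 2.** *Let $\ell\to0$. Suppose that $t=\infty$, or that $\nu\ge R\delta_v$ for some $v>0$ with $Rv^2\ge1/3$. Then*
$$
\|P_\nu-\phi-h_\nu\|=O(\ell^2).
$$
*If $t=\infty$, then for all sufficiently small $\ell$ the law $P_\nu$ has a density $p$, and*
$$
|\widehat p(\xi)|\le C(1+|\xi|)^{-10},\qquad \|p^{(k)}-\phi^{(k)}\|\le C\ell\quad(0\le k\le4). \tag{11}
$$

*Proof.* The remainder has Fourier transform $F=e^{-\xi^2/2}(e^K-1-K)$. Since $\operatorname{Re}K\ge0$, we have $|e^K-1|\le|K||e^K|$ and $|e^K-1-K|\le|K|^2|e^K|$. By (8),
$$
|F|+|F'|\le C\ell^2(1+|\xi|)^9\,|\widehat P_\nu|. \tag{12}
$$

Suppose first that $t=\infty$. Then
$$
\int_0^\infty\big(1-\cos(xg(s))\big)\,ds=\int_0^{\sqrt2|x|}\frac{1-\cos z}{z}\,dz\ge c\log(1+x^2).
$$
For $|y|\le\eta\le1$, concavity gives $\log(1+\xi^2y^2)\ge(y/\eta)^2\log(1+\xi^2\eta^2)$. If $b\le\eta^2/2$, then $\int_{|y|\le\eta}y^2\,d\nu\ge1/2$, and therefore
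$$
|\widehat P_\nu(\xi)|\le(1+\eta^2\xi^2)^{-c/(2\eta^2)}.
$$
A sufficiently small fixed $\eta$ gives the first bound in (11). The remainder estimate follows from (9) and (12). The second bound in (11) follows by applying (9) to $\xi^ke^{-\xi^2/2}(e^K-1)$.

Now let $t<\infty$. Eventually $v^2\le3\ell$ and $1/(3v^2)\le R\le1/v^2$, so $e^{-cR}=O(\ell^2)$. Split $P_\nu=P_0+P_1$, where $P_0$ corresponds to at most one jump from the component $R\delta_v$. Then $\|P_0\|=(1+Rt)e^{-Rt}$, and $|\widehat P_0'|\le\|P_0\|^{1/2}$ because $P_\nu$ has second moment one. We apply (9) to $P_1-\phi-h_\nu$.

For $|\xi|\le1/(vg(0))$, the component $R\delta_v$ gives $|\widehat P_\nu|\le e^{-\xi^2/9}$. By (12) and the bounds on $P_0$, this region contributes $O(\ell^2)$.

For $|\xi|>1/(vg(0))$, write
$$
\widehat P_1=e^{-Rt}\big(e^{Rt\kappa}-1-Rt\kappa\big)\widehat Q,\qquad \kappa(\xi)=\frac1t\int_0^te^{i\xi vg(s)}\,ds.
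$$
Here $Q$ is the law of the remaining jumps together with the centring, so $|\widehat Q'|\le C\sqrt R$. For $U$ uniform on $[0,t]$, the variable $g(U)$ has a density of bounded variation. Hence $|\kappa|\le\min(1-c,\,C/|v\xi|)$ in this region, and $|\kappa'|\le Cv$. It follows that $|\widehat P_1|+|\widehat P_1'|\le Ce^{-cR}/|\xi|$. The transform of $\phi+h_\nu$ and its derivative also have $L^2$ norms $O(e^{-cR})$ there. ∎

Lower bounds will come from test functions. For bounded $S$, let $\beta(x)=\langle S,\phi(\cdot-x)\rangle$. Then $\langle S,h_y\rangle=T\beta(y)$, where
$$
T\beta(y)=\int_0^t\Big(\beta(g(s)y)-\beta(0)-\beta'(0)g(s)y-\tfrac12\beta''(0)g(s)^2y^2\Big)\,ds.
$$
Let $S_k=\operatorname{sign}f_k$ for $k=3,4$, with corresponding functions $\beta_k$.

**Lemma 3.** *(i) We have $\beta_4''(0)<0$. The function $\chi=T\beta_4$ satisfies $\chi(y)=C_4y^4+O(y^6)$ near zero, and $\chi\ge c\,\omega$ everywhere.*

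*(ii) Let $S=S_3(\cdot-\tau)$. For small $\tau>0$ we have $\langle S,h_y\rangle\ge0$ for all $y>0$. As $\tau\downarrow0$,*
$$
\langle S,f_3\rangle=C_3\big(1-\tfrac32\tau^2+O(\tau^4)\big),\qquad \inf_{y<0}\langle S,h_y\rangle\ge-(1+o(1))\frac{A^2}{2I_3\tau}.
$$

The calculations are in Appendix A.

### 6.2 Proof of Theorem 1

For small $w$, the measure $\nu^w$ has $a=0$ and $b=uw$. Its excitatory atom carries variance $1-rw^2\ge1/2$. Lemma 2 and (7) give $\mathcal I(\nu^w)\sim C_4uw$.

For the lower bound, it suffices to consider $\nu\in\mathcal N(\mu,r)$ with $\mathcal I(\nu)=O(uw)$. Then $\ell=O(uw)$ by Lemma 1. Let
$$
q(y)=y(y-u)^2(y+d)=y^4+q_3y^3+q_2y^2+q_1y,\qquad d=w+\frac{w(w+u)}{3w+u}.
$$
This polynomial is nonnegative on $(0,\infty)$. Its only negative critical point is $-w$, so its minimum on $(-\infty,0)$ is $q(-w)<0$. Hence, for fixed $\eta\in(0,1]$,
$$
\int_{|y|\le\eta}q\,d\nu\ge r\,q(-w)=\int q\,d\nu^w=uw+q_2+q_1\mu .
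$$
The integrals of $y$, $y^2$ and $y^3$ over $[-\eta,\eta]$ differ from $\mu$, $1$ and $0$ by $O_\eta(uw)$. Since $q_1,q_2,q_3\to0$,
$$
\int_{|y|\le\eta}y^4\,d\nu\ge(1-o(1))\,uw. \tag{13}
$$
Lemmas 1 and 3(i) give
$$
(1+o(1))\,\mathcal I(\nu)\ge\langle S_4,h_\nu\rangle\ge(C_4-C\eta^2)\int_{|y|\le\eta}y^4\,d\nu+c\int_{|y|>\eta}\omega\,d\nu, \tag{14}
$$
with $c,C$ independent of $\eta$. Combining (13) and (14) and letting $\eta\to0$ proves the theorem. ∎

We record one consequence for the next proof:
$$
\mathcal I(\nu)\le(C_4+o(1))\,uw\quad\Longrightarrow\quad a=o(uw). \tag{15}
$$
Indeed, (13) and (14) hold for arbitrarily small $\eta$. Under this hypothesis they force $\int_{|y|>\eta}\omega\,d\nu=o(uw)$ for every $\eta$, and $b\sim uw$. By (7), $h_\nu=af_3+uwf_4+o(uw)$. For $k\neq0$, the function $f_4+kf_3$ does not vanish at the zeros of $f_4$, so its sign differs from $S_4$ on an interval. Thus
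$$
\|f_4+kf_3\|>\langle S_4,f_4+kf_3\rangle=C_4.
$$
By Lemma 1, zero is the only limit point of the bounded sequence $a/(uw)$.

### 6.3 Proof of Theorem 2

We interpolate between Lévy measures, as in the variational calculus for Poisson processes [10], and then use the polynomial interpolation argument of the Markov–Krein theory [5]. It is enough to prove the claims eventually along an arbitrary sequence with $r(1+\mu)\to\infty$.

**Step 1: a Stein model with the same truncated third moment.** Let $\nu\in\mathcal N(\mu,r)$ satisfy $\mathcal I(\nu)\le\mathcal I(\nu^w)$. By (15), $a=o(uw)$. The first term in (4) is decreasing, so $|M(x)|\ge r|x^3-w^3|$, and $M$ changes sign at $w$. Also $rw^3\ge u/2$ by (5). Hence $M(x)=a$ for some $x\sim w$, and then $u_x\sim u$.

The measures $\nu$ and $\nu^x$ give the same integrals to $y$, $y^2$ and $y^3\mathbf 1_{|y|\le1}$. We shall show that eventually
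$$
\mathcal I(\nu)>\mathcal I(\nu^x)\quad\text{or}\quad\nu=\nu^x. \tag{16}
$$

**Step 2: an exact comparison formula.** For $\theta\in[0,1]$, let $p_\theta$ be the density associated with $(1-\theta)\nu^x+\theta\nu$, and put $\bar p=\int_0^1p_\theta\,d\theta$. All these measures have $\ell=O(uw)$, so (11) holds uniformly in $\theta$. Differentiating in $\theta$ gives
$$
\widehat p_1-\widehat p_0=(K_\nu-K_{\nu^x})\,\widehat{\bar p}.
$$
Thus $p_1-p_0$ is the integral against $\nu-\nu^x$ of (3), with $\bar p$ in place of $\phi$. The integral converges in $L^1$, since its integrand has norm at most $y^2\|\bar p''\|$.

Set $S=\operatorname{sign}(p_0-\phi)$, $\beta(z)=\langle S,\bar p(\cdot-z)\rangle$ and $\psi=T\beta$. Then
$$
\mathcal I(\nu)-\mathcal I(\nu^x)\ge\langle S,p_1-p_0\rangle=\int\psi\,d(\nu-\nu^x). \tag{17}
$$

The third moment of $\nu^x$ is $o(uw)$ and its fourth is asymptotic to $uw$. By Lemma 2, $(p_0-\phi)/(uw)\to f_4$ in $L^1$, so $S\to S_4$ in measure on bounded sets. With (11), this shows that for $k\le4$ the derivatives $\beta^{(k)}$ are uniformly bounded and converge locally uniformly to $\beta_4^{(k)}$. Consequently $\psi^{(k)}\to\chi^{(k)}$ locally uniformly for $k\le4$, and
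$$
|\psi(y)+\tfrac12\beta''(0)y^2|\le C|y|.
$$
By Lemma 3(i), there are fixed $\eta\in(0,1]$ and $c>0$ such that eventually
$$
\psi''''>0\ \text{ on }[-\eta,\eta],\qquad \psi(y)\ge cy^2\ \text{ for }|y|\ge\eta. \tag{18}
$$

**Step 3: the sign of (17).** Choose $\pi(y)=\pi_1y+\pi_2y^2+\pi_3y^3$ such that
$$
\pi(u_x)=\psi(u_x),\qquad \pi'(u_x)=\psi'(u_x),\qquad \pi'(-x)=\psi'(-x). \tag{19}
$$
This system is nonsingular, because the derivative of $y(y-u_x)^2$ does not vanish at $-x$. Since $\psi(0)=0$, Rolle's theorem gives a further zero $z\in(0,u_x)$ of $\psi'-\pi'$. So $\pi'$ interpolates $\psi'$ at three points tending to zero. As $\chi'(0)=\chi''(0)=\chi'''(0)=0$, Newton's interpolation formula gives $\pi_1,\pi_2,\pi_3\to0$.

Let $G(y)=\psi(y)-\pi_1y-\pi_2y^2-\pi_3y^3\mathbf 1_{|y|\le1}$. By (18), $G>0$ for $|y|\ge\eta$. On $[-\eta,\eta]$, the derivative $G'$ has the sign of $(y+x)(y-z)(y-u_x)$. Since $G(0)=G(u_x)=0$, we conclude that:

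- $G\ge0$ on $(0,\infty)$, with equality only at $u_x$;
- $G\ge G(-x)$ on $(-\infty,0)$, with equality only at $-x$, and $G(-x)<0$.

Therefore
$$
\int\psi\,d(\nu-\nu^x)=\int G\,d\nu-rG(-x)\ge0.
$$
Equality requires $\nu$ to be concentrated on $\{u_x,-x\}$ with mass $r$ at $-x$, and then $\nu=\nu^x$. This proves (16).

The norm $\|\cdot\|$ is lower semicontinuous under weak convergence, so $x\mapsto\mathcal I(\nu^x)$ attains its minimum on $[w/2,5w/4]$. By (16), this is the global minimum, and every minimiser is some $\nu^x$ with $x\sim w$.

**Step 4: uniqueness.** Suppose that $\nu^{x_0}$ and $\nu^{x_1}$ are distinct minimisers, and put $\Delta=M(x_1)-M(x_0)\ne0$.

Let $\psi$ now be any real $C^3$ function with $\psi(0)=0$. The derivative of $\int\psi\,d\nu^x$ in $x$ depends only on the three values in (19). It therefore equals $\pi_3M'(x)$. By Rolle's theorem, $6\pi_3$ is a value of $\psi'''$ on $[-x,u_x]$. Since $M'<0$,
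$$
\int\psi\,d(\nu^{x_1}-\nu^{x_0})=\tfrac16\Delta\,\psi'''(\zeta)\quad\text{for some }|\zeta|\le2w.
$$
Apply this to the real and imaginary parts of the inner integral in (2), and of its derivative in $\xi$. For $D=K_{\nu^{x_1}}-K_{\nu^{x_0}}$ we obtain
$$
|D|+|D'|\le C|\Delta|(1+|\xi|)^3,\qquad D(\xi)/\Delta\to\gamma_3(i\xi)^3/6.
$$

Let $p_\theta$ now correspond to $(1-\theta)\nu^{x_0}+\theta\nu^{x_1}$, and put $e_\theta=p_\theta-\phi$. Since $\partial_\theta\widehat p_\theta=D\widehat p_\theta$, the bounds (9) and (11) and Fourier inversion give
$$
\|e_{1/2}-\tfrac12(e_0+e_1)\|\le C\Delta^2,\qquad (e_1-e_0)/\Delta\to f_3\ \text{ uniformly}.
$$
For $j=0,1$, we have $e_j/(uw)\to f_4$ in $L^1$ as in Step 2, and $\sup|e_j'|\le\|e_j''\|\le Cuw$.

Hence $e_0+e_1$ has a zero converging to a zero of $f_4$, where $f_3\ne0$. At that point $e_0$ and $e_1$ have opposite signs and absolute values at least $c|\Delta|$. With a smaller $c$, the same holds on an interval of length $c|\Delta|/(uw)$. Using
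$$
\tfrac12(|e_0|+|e_1|)-\tfrac12|e_0+e_1|=\min(|e_0|,|e_1|)\,\mathbf 1_{e_0e_1<0},
$$
we find that eventually
$$
\|e_{1/2}\|\le\mathcal E(\mu,r)-\frac{c\Delta^2}{uw}+C\Delta^2<\mathcal E(\mu,r).
$$
This is impossible, because $\mathcal N(\mu,r)$ is convex. ∎

### 6.4 Proof of Theorem 3

By its definition, $V$ is finite, convex and nonincreasing. Hence it is continuous on $(0,\infty)$.

**Step 1: small $\rho$.** Testing (6) against $S_3(\cdot-\tau)$, Lemma 3(ii) gives, as $\tau\downarrow0$,
$$
V(\rho)\ge C_3-(1+o(1))\Big(\frac{\gamma_3I_3}{4}\tau^2+\frac{\rho A^2}{2I_3\tau}\Big).
$$
For $\rho=0$ this shows that $V(0)=C_3$, attained at $\Lambda=0$. For $\rho\to0$, the choice $\tau^3=\rho A^2/(\gamma_3I_3^2)$ gives $V(\rho)\ge C_3-(C_0+o(1))\rho^{2/3}$.

For the reverse bound, take $\Lambda=\rho\delta_{-y}$ with $y^3=\gamma_3A/(I_3\rho)$. By (7),
$$
f_3+h_\Lambda=f_3-\tfrac12v\phi''-m\phi'+o(\rho^{2/3}),\qquad v=\rho y^2,\quad m=\gamma_1\rho y.
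$$
The main term is $\phi$ times a cubic with three simple roots. Its norm is therefore a smooth function of $(v,m)$ near the origin, and by reflection it is even in $v$. At the origin, its derivative in $m$ is $-\langle S_3,\phi'\rangle=-A/\gamma_1$. Its second derivative in $v$ is
$$
2\sum_{z\in\{0,\pm\sqrt3\}}\frac{\phi''(z)^2/4}{|f_3'(z)|}=\frac1{\gamma_3}\sum_{z\in\{0,\pm\sqrt3\}}|\phi''(z)|=\frac{I_3}{2\gamma_3}.
$$
Thus
$$
V(\rho)\le C_3-A\rho y+\frac{I_3}{4\gamma_3}\rho^2y^4+o(\rho^{2/3})=C_3-(C_0+o(1))\rho^{2/3}.
$$
In particular, $V$ is continuous at zero.

**Step 2: upper bound on $\mathcal E$.** Fix $\Lambda$ with negative mass less than $\rho$, or take $\Lambda=0$. Put $\nu=R\delta_v+\Lambda/\mu$, with $R$ and $v$ chosen to match the two moments. Then $Rv=\mu+O(1/\mu)$ and $Rv^2=1+O(1/\mu)$, so $Rv^3\sim1/\mu$. Eventually $\nu\in\mathcal N(\mu,r)$. Moreover $\ell=O(1/\mu)$ and $\mu h_\nu\to f_3+h_\Lambda$.

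Lemma 2 and the continuity of $V$ give $\limsup\mu\,\mathcal E(\mu,r)\le V(\rho)$. The choice $\Lambda=0$ corresponds to constant jumps.

**Step 3: lower bound on $\mathcal E$.** Take $\nu\in\mathcal N(\mu,r)$ with $\mathcal I(\nu)=O(1/\mu)$. Both $\ell$ and $r$ are then $O(1/\mu)$. Fix $\eta\in(0,1]$ and put $\theta=\mu\int_{(0,\eta]}y^3\,d\nu$. We have $\theta\le\mu(|a|+r)\le C$, with $C$ independent of $\eta$. Furthermore,
$$
\int_{(0,\eta]}y^2\,d\nu\ge1-\frac b{\eta^2}-r,\qquad \int_{(0,\eta]}y\,d\nu\le\mu+\sqrt r.
$$
The Cauchy–Schwarz inequality therefore gives $\liminf\theta\ge1$. Define
$$
\Lambda=\mu\,\nu|_{\mathbb R\setminus(0,\eta]}+(\theta-1)_+\,\eta^{-3}\delta_\eta .
$$
This measure is admissible for $V(r\mu)$, and (7) gives $\mu h_\nu=f_3+h_\Lambda+O(\eta)+o(1)$. By Lemma 1,
$$
\liminf\mu\,\mathcal I(\nu)\ge V(\rho)-C\eta .
$$
Letting $\eta\to0$ proves the limit.

**Step 4: large $\rho$.** Let $\rho\to\infty$. By Steps 2 and 3, we can choose $\mu=\mu(\rho)\ge\rho$ so large that $\mu\,\mathcal E(\mu,\rho/\mu)=V(\rho)+o(\rho^{-1/3})$. Corollary 1 then yields $V(\rho)\sim C_4\rho^{-1/3}$. Being nonincreasing, $V$ is positive everywhere. A positive convex function tending to zero is strictly decreasing. ∎

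### 6.5 Proof of Corollary 2

If $\mathcal I(\nu)\to0$, then $b\to0$ by Lemma 1. By Hölder's inequality, eventually
$$
(1-b)^3\le\Big(\int_{|y|\le1}y^2\,d\nu\Big)^3\le b\,\Big(\int|y|\,d\nu\Big)^2\le b\,(\mu+2\sqrt r)^2.
$$
Hence $\mu+r\to\infty$.

Conversely, let $\mu+r\to\infty$. Every subsequence has a further subsequence along which either $r(1+\mu)\to\infty$, or $\mu\to\infty$ and $r\mu$ converges. Theorem 1 or Theorem 3 then gives $\mathcal E(\mu,r)\to0$. ∎

## Appendix A. Proof of Lemma 3

(i) The zeros of $f_4$ are $\pm z_1$ and $\pm z_2$, where $z_1^2=3-\sqrt6$ and $z_2^2=3+\sqrt6$. Put $k_j=z_j\phi(z_j)$. Since $z_2/z_1=\sqrt3+\sqrt2<e^{\sqrt6}$, we have $k_1>k_2$. Summing over the four jumps of $S_4$ gives
$$
\beta_4'(x)=4e^{-x^2/2}\big(\phi(z_2)\sinh z_2x-\phi(z_1)\sinh z_1x\big).
$$
Thus $\beta_4''(0)=4(k_2-k_1)<0$. For $x>0$,
$$
\frac{e^{x^2/2}}{4x}\big(\beta_4'(x)-\beta_4''(0)x\big)=k_2\frac{\sinh z_2x}{z_2x}+(k_1-k_2)e^{x^2/2}-k_1\frac{\sinh z_1x}{z_1x}.
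$$
The right side is positive, because $\sinh z/z$ is increasing and $\sinh(z_1x)/(z_1x)\le e^{z_1^2x^2/6}<e^{x^2/2}$. As $\beta_4$ is even, $\chi(y)>0$ for all $y\ne0$.

The expansion at zero follows from (7) and evenness. At infinity, $\chi(y)/y^2\to-\beta_4''(0)/2>0$. Hence $\chi\ge c\,\omega$.

(ii) Summing over the three jumps of $S_3$ gives
$$
\beta_3'(x)=2\phi(x)\big(2e^{-3/2}\cosh(\sqrt3x)-1\big)=-\frac A{\gamma_1}+\frac{I_3}2x^2-\frac{I_3}8x^4+O(x^6).
$$
Since $2e^{-3/2}<1$, the function $\beta_3'$ has a negative and strict global minimum at zero. It tends to zero at infinity.

The function associated with $S$ is $\beta(x)=\beta_3(x-\tau)$. Therefore
$$
\beta'(0)=-A/\gamma_1+O(\tau^2),\qquad \beta''(0)=-I_3\tau+O(\tau^3),
$$
and $\langle S,f_3\rangle=\gamma_3\beta'''(0)/6$ has the stated expansion.

Choose $x_1>0$ such that $\beta_3'''>0$ on $[-x_1,x_1]$. For small $\tau>0$, we claim that
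$$
\beta'(x)-\beta'(0)-\beta''(0)x\ge0\qquad\text{for all }x\ge0.
$$
On $[0,x_1]$ this follows from the convexity of $\beta'$. For $x\ge x_1$ it follows from $\beta''(0)<0$ and $\inf_{z\ge x_1/2}\beta_3'(z)>\beta_3'(0)$. Integrating gives $T\beta(y)\ge0$ for $y>0$.

Finally, (7) gives, for $y>0$,
$$
T\beta(-y)\ge-C\log(2+y)-\big(A+O(\tau^2)\big)y+\tfrac12\big(I_3+O(\tau^2)\big)\tau y^2.
$$
For each $\epsilon>0$, bound the logarithmic term by $\epsilon y+C_\epsilon$ and minimise the resulting quadratic. Letting $\tau\to0$ and then $\epsilon\to0$ proves the last claim. ∎
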